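# Cooperative Actor-Critic via Sampled Observations: Sharp Bias Bounds on Subcritical Networks of Arbitrary Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized actor-critic learning, critics that see only part of the global state bias the policy gradient. We determine how this bias depends on the number $k$ of agents that each critic observes. We consider subcritical networks, in which an agent's next state depends on a light-tailed random set of agents of mean size below one. Rewards are mixtures over light-tailed sets as well. The topology is arbitrary and the agents may all differ. Each agent samples whom to observe from the interaction weights, and all critics are trained on the aggregated one-step TD error. For each fixed policy, the root-mean-square bias per agent is $O(k^{-1/2})$ once $k$ exceeds a threshold that is at most logarithmic in the number of agents $N$. No choice of observation sets improves this rate for $\log N\lesssim k\lesssim N^{1/3}$. Under an additional weak-coupling assumption, the optimal worst-case mean absolute bias is $\Theta(1/k)$ in that range. In contrast, critics trained on their own TD errors can have constant bias even when each observes a third of the network. We also prove finite-time convergence to approximately stationary policies under bounded communication delays.

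## 1 Introduction

In cooperative multi-agent reinforcement learning (MARL), $N$ agents share an environment and learn local policies for a common objective. An actor-critic (AC) method improves these policies using an estimate of the value function. The exact value function depends on the states of all agents, which no participant in a large network can observe.

Figura, Lin, Liu and Gupta [1] give each agent a critic of its own state and sum the temporal-difference (TD) errors over the network. They note that the resulting gradient is biased, and they leave the balance between observability and scalability as an open challenge. We study its quantitative form. *If each critic may observe $k$ agents, how small can the bias be, and whom should it observe?*

### 1.1 Related work

Table 1 summarizes the main approaches. Consensus-based methods assume that the global state is visible [2]. Scalable AC methods truncate each critic to a $\kappa$-hop neighborhood and incur an error that decays exponentially in $\kappa$ [3, 4]. This approach has been extended to random links whose probability decays with distance [5], to finite-sample average-reward analysis [6], and to continuous spaces [7]. The model of [5] is the closest to ours.

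On a graph of degree $\Delta$, a neighborhood may contain $k=\Delta^\kappa$ agents. An error $\rho^\kappa$ then equals $k^{-\log(1/\rho)/\log\Delta}$, and this exponent vanishes as the degree grows. On a complete graph, one hop already contains the global state.

Mean-field subsampling gives near-optimal policies from $k$ sampled agents, for homogeneous populations and for graphon models [8]. It relies on summarizing the other agents by an empirical distribution. Training a sum of local critics on a joint error is known as value decomposition [9, 10]. Chen and Peng [11] characterize when the value function splits into single-agent terms, each determined by that agent's reward.

**Table 1.** What a critic observes.

| Observation | Structure used | Error | References |
|---|---|---|---|
| global state | none | none from observation | [2] |
| $\kappa$-hop neighborhood | decay with distance | exponential in $\kappa$ | [3, 4] |
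| $k$ sampled agents | mean-field symmetry | $\tilde O(k^{-1/2})$ in value | [8] |
| own state | none | not bounded | [1] |
| $k$ sampled ancestors | subcriticality, any topology | $\Theta(k^{-1/2})$ in gradient | this paper |

### 1.2 Contribution

We show that the exponent of the trade-off does not depend on the topology. Under Assumptions 1 and 2 below, and for $k$ above a logarithmic threshold, we prove the following.

- Observing $k$ randomly sampled ancestors gives a root-mean-square bias of $O(k^{-1/2})$ per agent (Theorem 3). This covers sparse graphs, dense graphs, graphs with hubs, and mixtures of these.
- Under weak coupling, the mean absolute bias falls to $O(1/k)$ (Theorem 4).
- With bounded delays, a decentralized algorithm reaches approximate stationarity in polynomially many steps (Theorem 5).
- Both exponents are optimal over all observation sets (Theorem 6).
- The critics must also use the aggregated TD error. With the critic update of [1], the bias can stay constant up to $k=N/3$ (Proposition 7).

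These results concern one-step TD critics. Likelihood-ratio estimators with long eligibility traces need no critic [12], and our lower bounds do not apply to them.

Several tools are borrowed. Backward random exploration comes from perfect simulation and influence maximization [13, 14]. Approximation by sampling is Maurey's argument [15]. The Dirichlet-form view of TD learning is used in [16], and identity (4) is a form of the AC gap formula of [17].

## 2 Background

### 2.1 Jointly observable multi-agent Markov decision process

Agent $i\in\mathcal N=\{1,\dots,N\}$ has a state $s^i$ and an action $a^i$, each from a set of size at most $m$. We write $x^i=(s^i,a^i)$ and $x^A=(x^i)_{i\in A}$. Given $x$, the next local states are independent, with laws $p^j(\cdot\mid x)$. Agent $j$ receives the private reward $r^j(x)$. Fix integers $m\ge4$, $q\ge2$ and a number $\rho\in(0,1)$.

**Assumption 1 (subcritical interactions).** There are probability distributions $\lambda^j,\lambda_r^j$ on subsets of $\mathcal N$, transition kernels $p_A^j$, and functions $|r_A^j|\le1$ such that
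$$p^j(\cdot\mid x)=\sum_A\lambda^j(A)\,p_A^j(\cdot\mid x^A),\qquad r^j(x)=\sum_A\lambda_r^j(A)\,r_A^j(x^A).$$
Under each of these distributions, $\mathbb E e^{|A|/q}\le e$. Under each $\lambda^j$, $\mathbb E|A|\le\rho$.

Thus an agent updates by consulting a random set of agents, which may be empty and may contain the agent itself. Noisy voter models and subcritical contact epidemics have this form. The assumption is stronger than the Dobrushin condition of [4]. It places no limit on how many agents can influence a given agent or be influenced by it.

Define
$$W_{ji}=\sum_{A\ni i}\lambda^j(A),\qquad U_{ji}=\sum_{A\ni i}\lambda_r^j(A),\qquad H=\max_i\sum_{t\ge0}\sum_j[(I+U)W^t]_{ji}.$$
The number $H$ measures the influence of the largest hub. Always $1\le H\le(1+q)N/(1-\rho)$. If the column sums of $W$ and $U$ are at most $\rho$ and $q$, then $H\le(1+q)/(1-\rho)$.

**Assumption 2 (policies).** The policy $\pi^i(a^i\mid s^i;\theta^i)$ is positive and twice continuously differentiable in $\theta^i$, which lies in a box $\Theta^i\subseteq[-1,1]^{m_i}$ with $m_i\le m$. The score $\psi^i=\nabla_{\theta^i}\log\pi^i$ and its derivative have norm at most $m$.

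These two assumptions hold throughout. The letters $c,C$ denote positive constants that depend only on $m,q,\rho$.

### 2.2 Objective

Let $P$ be the state transition kernel under $\theta$. It has a unique stationary law $d$ (Appendix B.1). Put $R=\sum_jr^j$ and $\eta(\theta)=\mathbb E R$, where expectations over transitions are stationary. The objective of [1] is the stationary mean of the team-average value with discount $\gamma$. It equals $\eta/(N(1-\gamma))$, so we maximize $\eta$.

The relative value function is $V(s)=\sum_{t\ge0}\mathbb E[R(x_t)-\eta\mid s_0=s]$. For a critic $f$, define the team TD error and the mean actor direction by
$$\delta_f=R(x)+f(s')-f(s),\qquad g(f)=\mathbb E[\delta_f\psi],\qquad\psi=(\psi^1,\dots,\psi^N).$$
The policy gradient theorem states that $\nabla\eta=g(V)$. The *bias* is $b=\nabla\eta-g(f)$, with blocks $b^i$. Since $\eta$ is a sum over agents, a typical block of $\nabla\eta$ has order one. We therefore measure the bias by $|b|^2/N$ or by $\sum_i|b^i|/N$, where $|\cdot|$ is the Euclidean norm.

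## 3 Methodology

### 3.1 Critics trained on the aggregated TD error

Agent $i$ observes the states in a set $B^i$ and holds a critic $f^i(s^{B^i})$. Its local TD error is $r^i+f^i(s')-f^i(s)$. The local errors add up to $\delta_f$ with $f=\sum_if^i$. In [1], this sum drives only the actors. We use it for the critics as well.

For functions of $s$, let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote covariance and standard deviation under $d$. Define
$$\mathcal E(f)=\langle f,(I-P)f\rangle=\tfrac12\mathbb E(f(s')-f(s))^2.$$
The *team TD fixed point* in a linear space $\mathcal F$ is the function $\hat f\in\mathcal F$ for which $\delta_{\hat f}$ is uncorrelated with $h(s)$ for every $h\in\mathcal F$. Since $\mathbb E[\delta_f\mid s]=\eta+(I-P)(V-f)$, this means
$$\langle(I-P)(V-\hat f),h\rangle=0\qquad\text{for all }h\in\mathcal F.\tag{1}$$
The form $\mathcal E$ is positive definite modulo functions that are constant on the support of $d$. Hence $\hat f$ exists and is unique up to such functions.

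**Lemma 1.** For all functions $f,h$,
$$|\nabla\eta-g(f)|^2\le2m^2\mathcal E(V-f),\tag{2}$$
$$\langle(I-P)(V-f),h-f\rangle\ge\tfrac12\mathcal E(V-f)-\|V-h\|^2,\tag{3}$$
$$\nabla\eta-g(f)=\langle\nabla\log d,(I-P)(V-f)\rangle.\tag{4}$$
At the team TD fixed point, every $h\in\mathcal F$ satisfies
$$|b|\le2m\|V-h\|,\qquad\|(I-P)(V-\hat f)\|\le2\|V-h\|.\tag{5}$$

*Proof.* Given $s$, the scores $\psi^i$ are independent and centered. Thus $\mathbb E(v^\top\psi)^2\le m^2$ for unit $v$, and Cauchy–Schwarz gives (2).

Let $e=V-f$. Jensen's inequality gives $\|(I-P)e\|^2\le2\mathcal E(e)$. The left side of (3) is therefore at least $\mathcal E(e)-\sqrt{2\mathcal E(e)}\,\|V-h\|$, which proves (3).

For (4), differentiate the identity $\eta=\mathbb E\delta_f$ in $\theta$ with $f$ held fixed. Finally, (1) and (3) give $\mathcal E(V-\hat f)\le2\|V-h\|^2$, and (5) follows. ∎

### 3.2 Sampling the observation sets

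A *trace* of agent $j$ is generated as follows. Draw $A_0\sim\lambda_r^j$. Given $A_t$, each $l\in A_t$ independently draws a set from $\lambda^l$, and $A_{t+1}$ is the union of these sets. The *size* of the trace is $Z=\sum_t|A_t|$ and its *support* is $D=\bigcup_tA_t$. Sampling a trace requires the interaction weights, but not the kernels, rewards or policies.

Let $n=\lfloor c_1k\rfloor$ and $L=\lceil C_1\log(kH)\rceil$, with constants fixed in Appendix B.2. Each agent draws $n$ independent traces. If their total size exceeds $k$, it discards them all. Otherwise it discards those of size above $L$.

The agent keeps one table indexed by $s^D$ for each remaining trace, and its critic is the sum of these tables. It thus observes at most $k$ agents and stores at most $nm^L\le(kH)^C$ numbers. Let $\mathcal F_k$ be the space spanned by all agents' tables.

**Lemma 2.** Let $k\ge C\log(2H)$. There are random functions $\tilde V_\theta\in\mathcal F_k$, with table entries in $[-L/n,L/n]$, such that for every fixed $\theta$,
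$$\mathbb E\|V_\theta-\tilde V_\theta\|^2\le CN/k.\tag{6}$$
If $C\log N\le k\le N$, then also
$$\mathbb E\sup_\theta\|V_\theta-\tilde V_\theta\|^2\le CH^2N\log^4N/k.\tag{7}$$
The expectations are over the traces, and each norm uses the stationary law of $\theta$.

Truncation can drop the same weak dependencies from every critic, so its errors reinforce one another. Sampling errors are independent across agents and nearly centered, whatever the topology.

### 3.3 The algorithm

**Assumption 3 (communication).** Within $K$ steps of a transition, each agent can read the states in its observation set and learn the sum of the local TD errors.

The protocol of [1] delivers such a sum despite bounded delays and packet dropouts. Set
$$M=N^2k^2L^4m^L,\qquad\beta=\frac1{6N^2nkL^2},\qquad\tau=K+\lceil C\log(NM)\rceil.$$

**Algorithm 1.** The agents follow a single trajectory and record one transition every $\tau$ steps. They repeat the following.

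1. Draw the traces and set all tables to zero.
2. Repeat $M$ times:
   - Record two transitions and aggregate their team TD errors $\delta$ and $\tilde\delta$.
   - In every table, add $\beta(\delta-\tilde\delta)$ to the entry indexed by the starting state of the first transition. Clip it to $[-L/n,L/n]$.
3. Replace each table by the average of the $M$ versions used in step 2.
4. Record $M$ further transitions. Agent $i$ computes the average $\hat g^i$ of $\delta\psi^i$ and sets $\theta^i\leftarrow\operatorname{Proj}_{\Theta^i}(\theta^i+\alpha\hat g^i)$.

## 4 Convergence analysis

We first bound the bias of the converged critic and then treat the actor. The remaining proofs are in Appendix B. The main theorem follows directly from (5) and Lemma 2.

**Theorem 3.** Under Assumptions 1 and 2, let $k\ge C\log(2H)$. For every fixed policy, the team TD fixed point in $\mathcal F_k$ satisfies
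$$\mathbb E\,\frac1N\sum_i|b^i|^2\le\frac Ck.$$
If $C\log N\le k\le N$, a single draw serves all policies, in the sense that $\mathbb E\sup_\theta|b|^2/N\le CH^2\log^4N/k$.

For bounded $H$, accuracy $\epsilon$ at a given policy therefore needs $O(\epsilon^{-2})$ observed agents and $\operatorname{poly}(1/\epsilon)$ parameters per critic. Neither number depends on $N$ or on the degrees.

By (1) and (4), the bias is also small when the critics can approximate $\nabla\log d$. The two approximation errors multiply, which doubles the exponent under the next assumption.

**Assumption 4 (weak coupling).** Each $\lambda^j$ is supported on sets of size at most $q$, and $p_\emptyset^j\ge1/m$ pointwise. The column sums of $W$ are at most $\rho$, and $\rho\le\rho_0(m,q)$ for a sufficiently small positive constant $\rho_0$.

**Theorem 4.** Under Assumptions 1, 2 and 4, let $k\ge C\log(2H)$. One can add random tables, with a law that depends on the network only through the weights $\lambda^j$, so that each agent observes at most $2k$ agents. For every fixed policy, the resulting team TD fixed point satisfies
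$$\mathbb E\,\frac1N\sum_i|b^i|\le\frac Ck.$$

For the actor, let $\Lambda$ be a Lipschitz constant of $\nabla\eta$. One may always take $\Lambda=CN$ (Appendix B.1). With $\alpha=1/\Lambda$, define the projected gradient $\mathcal G(\theta)=(\operatorname{Proj}_\Theta(\theta+\alpha\nabla\eta)-\theta)/\alpha$.

**Theorem 5.** Under Assumptions 1–3, let $k\ge C\log(2H)$. The first $T$ iterates of Algorithm 1 satisfy
$$\frac1T\sum_{t<T}\frac{\mathbb E|\mathcal G(\theta_t)|^2}N\le\frac{16\Lambda}T+\frac Ck.$$
Each iteration takes $O(M\tau)$ environment steps, which is polynomial in $N$, $k$ and $K$. If the traces are drawn only once and $C\log N\le k\le N$, the bound holds with $CH^2\log^4N/k$ in place of $C/k$.

## 5 Worst-case analysis

Call a linear space *$k$-local* if there are sets $B^1,\dots,B^N$ of size at most $k$ such that each of its elements has the form $\sum_if^i(s^{B^i})$. The sets and the features may be chosen with full knowledge of the model and the policy. The next theorem is proved in Appendix C.

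**Theorem 6.** Let $k\ge1$ and $N\ge Ck^3$.

(a) There are a network and a policy satisfying Assumptions 1 and 2, with $H\le C$, for which every $k$-local space $\mathcal F$ has
$$\min_{f\in\mathcal F}\|V-f\|^2\ge cN/k,$$
and its team TD fixed point has $\sum_i|b^i|/N\ge c/k$. If $\rho\le\rho_0$, this network satisfies Assumption 4.

(b) There are a network and a policy satisfying Assumptions 1 and 2 for which the team TD fixed point of every $k$-local space has $|b|^2/N\ge c/k$.

Part (a) matches (6) and Theorem 4. Part (b) matches the fixed-policy bound of Theorem 3 for $C\log N\le k\le cN^{1/3}$. Its network has a hub, and the lower bound comes from the hub's gradient.

Theorem 3 fails if the critics use their own TD errors.

**Proposition 7.** There is a network satisfying Assumptions 1 and 2, with $H\le C$, with the following property. Let each agent train a table on at most $k\le N/3$ states to the fixed point of its own TD error, with any discount $\gamma\in(0,1]$. Then $\sum_i|b^i|/N\ge\rho/4$ at every policy. If $B^i=\{i\}$, as in [1], and $N>3$, every mean actor update has the wrong sign.

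*Proof.* Take states and actions in $\{\pm1\}$, with state-independent policies of mean $\theta^i\in[-\frac12,\frac12]$. An agent's next state copies its action with probability $\rho$ and is uniform otherwise. Let
$$r^j=\tfrac14s^j-\tfrac3{4N}\sum_ls^l.$$
Then $\partial\eta/\partial\theta^i=-\rho/2$.

States are independent across agents and time. Agent $j$'s fixed point is therefore $\mathbb E[r^j\mid s^{B^j}]$, up to a constant. If $n_i$ agents observe $i$, the aggregated TD error gives agent $i$ the mean direction
$$g^i=\gamma\rho\Big(\tfrac14\mathbf 1\{i\in B^i\}-\frac{3n_i}{4N}\Big).$$
Since $\sum_in_i\le Nk$, we obtain $\sum_i|b^i|\ge\rho(N/2-3k/4)\ge\rho N/4$. For $B^i=\{i\}$ and $N>3$, we have $g^i>0$. ∎

## 6 Conclusion and future work

On subcritical networks, the worst-case root-mean-square cost of observing only $k$ agents is of order $k^{-1/2}$ in the range studied, whatever the topology. It is attained by sampling whom to observe and training the critics on the aggregated TD error.

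Three questions remain open. We do not know whether the rate holds under a Dobrushin condition with interactions of bounded order, or whether the factors $H^2\log^4N$ in (7) are needed. We also do not know the best dependence of the sample count on $N$, which we have not tried to optimize.

## Appendix A Auxiliary results

We use three standard inequalities [18].

- *Efron–Stein.* A function of independent coordinates has variance at most $\sum_i(\operatorname{osc}_if)^2$. Here $\operatorname{osc}_if$ is the largest change caused by altering coordinate $i$.
- *Symmetrization and contraction.* For independent random vectors $\xi_i$ in a Euclidean space,
$$\mathbb E\sup_{\|e\|\le1}\sum_i|\langle\xi_i,e\rangle|\le\sup_{\|e\|\le1}\sum_i\mathbb E|\langle\xi_i,e\rangle|+2\Big(\sum_i\mathbb E\|\xi_i\|^2\Big)^{1/2}.\tag{8}$$
- *Bonami.* For uniform independent signs and $p\ge2$, the squared $L^p$ norm of $\sum_Sc_S\prod_{i\in S}s^i$ is at most $\sum_S(p-1)^{|S|}c_S^2$.

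We also use the cluster expansion [19]. Consider finitely many *polymers* $\omega$, each occupying $|\omega|$ sites, with weights $|w(\omega)|\le\bar w(\omega)$. Let $\Xi$ be the sum of $\prod w(\omega)$ over families of disjoint polymers. Suppose that $\sum_{\omega\ni z}\bar w(\omega)e^{2|\omega|}\le1$ for every site $z$. Then
$$\log\Xi=\sum_\Gamma\Phi_\Gamma,\qquad\sum_{\Gamma\ni z}\bar\Phi_\Gamma e^{|\Gamma|}\le1.\tag{9}$$
Here $\Gamma$ ranges over *clusters*, which are multisets of polymers connected by overlaps, and $|\Gamma|=\sum_{\omega\in\Gamma}|\omega|$. Also $\Phi_\Gamma=\varphi_\Gamma\prod_{\omega\in\Gamma}w(\omega)$ and $\bar\Phi_\Gamma=|\varphi_\Gamma|\prod_{\omega\in\Gamma}\bar w(\omega)$, where the coefficient $\varphi_\Gamma$ does not depend on the weights.

## Appendix B Proofs of the convergence theorems

### B.1 Properties of traces

**Size.** Let $\rho'=(1+\rho)/2$. For a small constant $\vartheta\le1/q$, a set drawn from $\lambda^l$ satisfies $\mathbb Ee^{\vartheta|A|}\le1+\vartheta\rho+C\vartheta^2\le e^{\vartheta\rho'}$. With $c_0=\vartheta(1-\rho')$, the process $\exp(c_0\sum_{u<t}|A_u|+\vartheta|A_t|)$ is therefore a supermartingale. This and a union bound give
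$$\mathbb Ee^{c_0Z}\le e,\qquad\Pr(i\in A_t)\le[UW^t]_{ji}.\tag{10}$$

**Representation of the value function.** Let $\mathcal P$ be the kernel of the chain $x_t$. Suppose that $G$ depends only on $x^A$. Draw sets $A^l\sim\lambda^l$ independently for $l\in A$, and put
$$G'(x)=\sum_{\bar x^A}G(\bar x^A)\prod_{l\in A}p^l_{A^l}(\bar s^l\mid x^{A^l})\,\pi^l(\bar a^l\mid\bar s^l).$$
Then $\mathcal PG=\mathbb EG'$. Moreover, $G'$ depends only on $\bigcup_lA^l$, and $\sup|G'|\le\sup|G|$.

Start from $G_0=r^j_{A_0}$ and iterate along a trace. This gives $\mathcal P^tr^j=\mathbb EG_t$, where $|G_t|\le1$ and $G_t$ depends only on $x^{A_t}$. Once $A_t$ is empty, $G_t$ equals a constant $G_\infty$. Define
$$F(s)=\sum_{t:A_t\ne\emptyset}\ \sum_a\pi(a\mid s)\,G_t(s,a).$$
Writing $F^j$ for this function on a trace of agent $j$, we obtain
$$V=\sum_j\mathbb EF^j+\text{constant}.\tag{11}$$
The function $F$ depends only on $s^D$. It satisfies $|F|\le Z$ and $\operatorname{osc}_iF\le2\,\#\{t:i\in A_t\}$.

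**Mixing and smoothness.** Apply the same construction to any $G_0$ with values in $[0,1]$, taking $A_0=\mathcal N$. Since $\Pr(A_t\ne\emptyset)\le N\rho^t$, the stationary law is unique. The total variation distance to it after $t$ steps is at most $N\rho^t$.

The constant $G_\infty$ is an iterated expectation that contains $Z$ policy factors. By Assumption 2, its first and second derivatives in a unit direction are at most $CZ$ and $CZ^2$. Hence $d$ is $CN$-Lipschitz in total variation. Since $\eta=\sum_j\mathbb EG^j_\infty$, its gradient is also $CN$-Lipschitz.

**Variance.** Altering $x^i$ changes the law of the next $x^j$ by at most $W_{ji}$ in total variation. Thus $\operatorname{osc}_i\mathcal Pf\le\sum_jW_{ji}\operatorname{osc}_jf$. Apply Efron–Stein to each term of the identity $\|f\|^2=\sum_{t\ge0}\mathbb E\operatorname{Var}(\mathcal P^tf(x')\mid x)$. This gives
$$\|f\|^2\le\sum_{t\ge0}\|W^t\|_{\rm op}^2\sum_i(\operatorname{osc}_if)^2\le CH\sum_i(\operatorname{osc}_if)^2.\tag{12}$$
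The last step holds because $W^t$ has row sums at most $\rho^t$ and column sums at most $H$. Under Assumption 4, $\|W\|_{\rm op}\le\rho$, so the factor $H$ can be omitted.

### B.2 Proof of Lemma 2

**Proof of (6).** Take $c_1=c_0/2$. By (10), a given trace is discarded with probability at most $e^{1-c_0L}+e^{-c_0k/2}$. For large $C_1$ and $k\ge C\log(2H)$, this is at most $(kH)^{-4}$. Cauchy–Schwarz gives
$$\mathbb E[Z^2\mathbf 1\{\text{discarded}\}]\le C(kH)^{-2}.\tag{13}$$

Let $\tilde V^j$ be the sum of $F/n$ over the retained traces of agent $j$, and put $\tilde V=\sum_j\tilde V^j$. Comparison with the average over all $n$ traces gives
$$\mathbb E\|\tilde V^j-\mathbb EF^j\|^2\le2\,\mathbb EZ^2/n+C(kH)^{-2}\le C/k.$$
The agents sample independently, so $\mathbb E\|\tilde V-\mathbb E\tilde V\|^2\le CN/k$.

By (11), the function $f=V-\mathbb E\tilde V$ is the expected discarded part, up to a constant. By (10), $\operatorname{osc}_if\le2H$. By (13), $\sum_i\operatorname{osc}_if\le CN(kH)^{-2}$. Now (12) gives $\|f\|^2\le CN/k^2$ for every $\theta$, which proves (6).

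**Proof of (7).** Here $L\le C\log N$, and some agent exceeds its budget $k$ with probability at most $N^{-10}$. Ignoring the budget changes $\tilde V$ by at most $NL$, and only on that event. We may therefore work with the independent summands $Y_a=\mathbf 1\{Z_a\le L\}F_a/n$, indexed by all $Nn$ traces. The bound on the discarded mean still holds uniformly in $\theta$.

Let $\Sigma(\theta)$ be the matrix with entries $\langle Y_a,Y_{a'}\rangle$. By symmetrization,
$$\mathbb E\sup_\theta\Big\|\sum_a(Y_a-\mathbb EY_a)\Big\|^2\le4\,\mathbb E\sup_\theta\sigma^\top\Sigma(\theta)\sigma,$$
where $\sigma$ is a vector of independent uniform signs.

We have $\operatorname{tr}\Sigma\le S_1:=\sum_aZ_a^2/n^2$, and $\mathbb ES_1\le CN/k$. Let $J$ be one plus the largest number of traces whose supports contain a common agent. For each agent, this count is a sum of independent indicators with mean at most $nH$. The Chernoff bound gives $\mathbb EJ\le CkH$.

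For any coefficient vector $z$, Cauchy–Schwarz yields
$$\sum_i\Big(\operatorname{osc}_i\sum_az_aY_a\Big)^2\le4JL^3|z|^2/n^2.$$
By (12), $\|\Sigma\|_{\rm op}\le S_2:=CHJL^3/n^2$.

Condition on the traces and put $u=1/(4S_2)$. Gaussian linearization and the inequality $\cosh y\le e^{y^2/2}$ give
$$\mathbb E_\sigma e^{u\sigma^\top\Sigma\sigma}\le\det(I-2u\Sigma)^{-1/2}\le e^{2uS_1}.$$
The expected maximum over a finite set $\Theta_0$ of policies is therefore at most $2S_1+4S_2\log|\Theta_0|$.

By the smoothness argument of B.1, the entries of $\Sigma$ are $\operatorname{poly}(N)$-Lipschitz in $\theta$. A grid of mesh $N^{-C}$ thus approximates the supremum within one, and it has $\log|\Theta_0|\le CN\log N$. Taking expectations proves (7). ∎

### B.3 Proof of Theorem 4

**Step 1: expansion of $\log d$.** Write
$$\frac{p^j(y\mid x)}{p^j_\emptyset(y)}=1+\sum_{A\ne\emptyset}\lambda^j(A)\,h^j_A(y,x^A),\qquad h_A^j=\frac{p_A^j}{p_\emptyset^j}-1,\qquad|h_A^j|\le m.$$
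Consider sites $(j,t)$ with $-T\le t\le0$. Under a reference law, the variables $x_t^j$ are independent with laws $p_\emptyset^j\pi^j$. Start the true chain from this law at time $-T$. Then
$$\frac{\Pr(s_0=s)}{\prod_jp^j_\emptyset(s^j)}=\mathbb E_{\rm ref}\Big[\prod_{j,\,t>-T}\Big(1+\sum_{A\ne\emptyset}\lambda^j(A)\,h_A^j(s_t^j,x_{t-1}^A)\Big)\Bigm|s_0=s\Big].$$

Expand the product. The factor $(j,t,A)$ occupies the sites $(j,t)$ and $A\times\{t-1\}$. A polymer is a connected set of factors, with at most one for each pair $(j,t)$. Its weight $w$ is the conditional expectation of their product, so $|w|\le\bar w:=\prod m\lambda^j(A)$. By independence, the displayed ratio equals $\Xi$.

The factors at a site have total $\lambda$-weight at most $2\rho$, and each occupies at most $q+1$ sites. To bound the polymers containing $z$, remove their factors at $z$ and induct on the number of factors. Each remaining component attaches at a different site of a removed factor. Hence
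$$1+\sum_{\omega\ni z}\bar w(\omega)e^{2|\omega|}\le\exp\big(2\rho m(2e^2)^{q+1}\big)\le2$$
when $\rho_0$ is small enough. So (9) applies.

The term $\Phi_\Gamma$ depends on $s$ only through the agents in $D_\Gamma=\{l:(l,0)\in\Gamma\}$. From now on we consider only clusters with $D_\Gamma\ne\emptyset$. Let $n_i(\Gamma)$ count the sites of agent $i$ in $\Gamma$, with multiplicity, so that $\sum_in_i(\Gamma)=|\Gamma|$.

Fix one coordinate of each $\theta^i$, and let $\partial_i$ denote the derivative in it. Differentiating a weight inserts one score for each site of agent $i$. Thus $|\partial_i\Phi_\Gamma|\le m\,n_i(\Gamma)\bar\Phi_\Gamma$. By (9), the series and its derivatives converge uniformly as $T\to\infty$. Therefore
$$u_i:=\partial_i\log d=\text{constant}+\sum_\Gamma\partial_i\Phi_\Gamma.$$

**Step 2: sampling clusters.** Put $\nu_i(\Gamma)=c\,n_i(\Gamma)|\Gamma|\bar\Phi_\Gamma$. A cluster that contains $(i,-t)$ and reaches time zero has size greater than $t$. For small $c$, summing (9) over these sites gives the first of the bounds
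$$\sum_\Gamma\nu_i(\Gamma)e^{|\Gamma|/4}\le1,\qquad\sum_i\sum_{\Gamma:l\in D_\Gamma}\nu_i(\Gamma)\le C.\tag{14}$$
The second follows from (9) at the site $(l,0)$.

Draw $\Gamma$ from $\nu_i$ and set $F_i=\partial_i\Phi_\Gamma/\nu_i(\Gamma)$. With the remaining probability, draw nothing and set $F_i=0$. Then $\mathbb EF_i=u_i$ up to a constant, and $|F_i|\le C/|\Gamma|$.

For coefficients $z_i(\Gamma)$, let $f=\sum_i\mathbb E[z_iF_i]$. Cauchy–Schwarz and (14) give $\sum_l(\operatorname{osc}_lf)^2\le C\sum_i\mathbb Ez_i^2$. By (12), $\|f\|^2\le C\sum_i\mathbb Ez_i^2$. The dual form of this inequality is
$$\sum_i\mathbb E\langle F_i,e\rangle^2\le C\|e\|^2\qquad\text{for all }e.\tag{15}$$

Agent $i$ draws $\lfloor k/8\rfloor$ clusters and adds a table on each $D_\Gamma$. If their total size exceeds $k$, it adds none. By (14), this happens with probability at most $e^{-ck}$.

Let $\tilde u_i$ be the average of the sampled functions $F_i$, or zero if no tables are added. The errors $\xi_i=u_i-\tilde u_i$ are independent, and
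$$\mathbb E\|\xi_i\|^2\le C/k,\qquad\mathbb E|\langle\xi_i,e\rangle|\le Ck^{-1/2}\big(\mathbb E\langle F_i,e\rangle^2\big)^{1/2}.$$
Together with (8) and (15), this gives
$$\mathbb E\sup_{\|e\|\le1}\sum_i|\langle\xi_i,e\rangle|\le C\sqrt{N/k}.\tag{16}$$

**Step 3: the product bound.** Let $e=(I-P)(V-\hat f)$. Each $\tilde u_i$ lies in the enlarged critic space. By (1) and (4), the chosen coordinate of $b^i$ equals $\langle\xi_i,e\rangle$. By (5), $\|e\|\le2\|V-\tilde V\|$.

The function $\tilde V$ is independent of the clusters. So (6) and (16) bound the expected sum of the absolute values of these coordinates by $CN/k$. Summing over at most $m$ choices of coordinate completes the proof. ∎

### B.4 Proof of Theorem 5

Fix an iteration and condition on $\theta$ and the traces. Suppose first that the $3M$ recorded transitions are independent and stationary.

Write the critic as $f_w=w^\top\phi$, where $\phi$ is the vector of table indicators. Let $\tilde w$ represent $\tilde V$, so that $|\tilde w|^2\le Nm^LL^2/n$. Clipping ensures $|\delta|\le3NL$. The update direction $y_t=(\delta-\tilde\delta)\phi(s)$ therefore satisfies $|y_t|^2\le36N^3nL^2$.

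Clipping does not increase the distance to $\tilde w$. Telescoping the squared distances gives
$$\frac1M\sum_ty_t^\top(\tilde w-w_t)\le\frac{|\tilde w|^2}{2\beta M}+18\beta N^3nL^2\le\frac{6N}k.$$
Since $\mathbb E\tilde\delta=\eta$, the conditional mean of the $t$-th summand is $\langle(I-P)(V-f_{w_t}),\tilde V-f_{w_t}\rangle$. By (3) and the convexity of $\mathcal E$, the averaged critic $\bar f$ satisfies
$$\mathbb E\,\mathcal E(V-\bar f)\le2\|V-\tilde V\|^2+12N/k.$$

Given $\bar f$, the estimate $\hat g$ has mean $g(\bar f)$ and total variance at most $9m^2N^3L^2/M\le CN/k$. By (2),
$$\mathbb E|\hat g-\nabla\eta|^2\le C\|V-\tilde V\|^2+CN/k.\tag{17}$$

The actual transitions can be coupled with independent stationary ones, with failure probability at most $3MN\rho^{\tau-1}$. The squared error never exceeds $CN^3L^2$. By the choice of $\tau$, (17) therefore holds for the actual trajectory.

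Let $\hat{\mathcal G}=(\theta_{t+1}-\theta_t)/\alpha$ and $e=\hat g-\nabla\eta$. The projection satisfies $\hat g^\top\hat{\mathcal G}\ge|\hat{\mathcal G}|^2$ and $|\mathcal G-\hat{\mathcal G}|\le|e|$. Smoothness gives
$$\eta(\theta_{t+1})-\eta(\theta_t)\ge\alpha\big(\tfrac14|\hat{\mathcal G}|^2-|e|^2\big).$$
Since $|\eta|\le N$, the time average of $\mathbb E|\mathcal G|^2$ is at most $16N\Lambda/T$ plus ten times the time average of $\mathbb E|e|^2$. Combine (17) with (6) for fresh traces, or with (7) for fixed traces. ∎

## Appendix C Proof of Theorem 6

### C.1 The common construction

Let $\Delta=18k$, and choose a multiple $N_0$ of $\Delta$ with $2N_0+1\le N\le3N_0$. We use $N_0$ *leaders*, $N_0$ *followers* and one *hub*.

We need a $\Delta$-regular bipartite graph between leaders and followers in which every $k$ vertices span fewer than $3k$ edges. Split each side into $\Delta$ equal groups, and join every leader group to every follower group by an independent uniform perfect matching. Any $3k$ specified edges are all present with probability at most $(2\Delta/N_0)^{3k}$. The probability of a violating set is thus at most
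$$(2N_0)^k\binom{k^2}{3k}\Big(\frac{2\Delta}{N_0}\Big)^{3k}\le\Big(\frac{16k^3\Delta^3}{N_0^2}\Big)^k<1.$$
Fix a graph with no violating set.

States and actions lie in $\{\pm1\}$. Policies ignore the state and have means $\theta^i\in[-\frac12,\frac12]$. We work at $\theta=0$, where $\psi^i=a^i$.

Put $\zeta=\rho/2$. A leader's next state copies its action with probability $\zeta$ and is uniform otherwise. The hub and any unused agents have uniform states. Follower $i$ receives
$$r^i=\frac{s^i}\Delta\sum_{l\sim i}s^l,$$
and all other rewards are zero.

The followers' transitions, specified below, also depend only on actions. Successive states are therefore independent. It follows that $V=R-\eta$ and that $\hat f$ is the orthogonal projection of $R$ onto $\mathcal F$. By (4),
$$b^i=\langle u_i,R-\hat f\rangle,\qquad u_i=\partial\log d/\partial\theta^i.\tag{18}$$

Call an edge *covered* if some $B^j$ contains both endpoints. At most $3kN\le N_0\Delta/2$ edges are covered. Let $R_\perp$ be the part of $R$ carried by the uncovered edges. Under the uniform law, $R_\perp$ is orthogonal to $\mathcal F$ and to the constants. Its second moment is at least $N_0/(2\Delta)$.

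### C.2 Part (a)

With probability $\zeta$, follower $i$ chooses a uniform neighbor $l$ and moves to $a^ia^l$. Otherwise its next state is uniform. The row and column sums of $W$ are at most $\rho$, and the column sums of $U$ are at most one. The stated assumptions and the bound $H\le C$ follow.

At $\theta=0$, the law $d$ is uniform. The Fourier coefficients of $u_i$ are $\mathbb E[a^i\prod_{j\in S}s'^j]$. For a follower $i$, they vanish unless $S=\{i,l\}$ with $l\sim i$, and they then equal $\zeta^2/\Delta$. Hence $u_i=\zeta^2r^i$. Summing (18) over the followers gives
$$\sum_{i\text{ follower}}b^i=\zeta^2\|R-\hat f\|^2\ge\frac{\zeta^2N_0}{2\Delta}\ge\frac{cN}k.$$
This proves both inequalities in (a).

### C.3 Part (b)

Let $\varepsilon=t\sqrt{\Delta/N_0}$ for a small constant $t\in(0,\rho/2]$. With probability $\varepsilon$, follower $i$ chooses a uniform neighbor $l$ and moves to $a^{\rm hub}a^l$. Otherwise its next state is uniform. The row sums of $W$ are at most $\rho$. We show that the score $u=u_{\rm hub}$ is close to $X=\varepsilon\zeta R$, while $X$ is far from $\mathcal F$.

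Let $\mathbb E_0$ refer to the law in which the leaders' actions and next states are as in the model, while all other next states are independent and uniform. Write $\|\cdot\|_p$ for its $L^p$ norms. Put
$$z_i=\frac1\Delta\sum_{l\sim i}a^l,\qquad Q=\varepsilon^2\sum_iz_i^2.$$
The variable $Q$ is the average of the variables $t^2\Delta z_i^2$, and $\mathbb E_0e^{\Delta z_i^2/4}\le\sqrt2$. For small $t$, Jensen's inequality gives
$$\mathbb E_0e^{2Q}\le C,\qquad\|Qe^{4Q}\|_8\le Ct^2.$$

Given the hub's action $\sigma$, the next state has density
$$\ell_\sigma(s)=\mathbb E_0\Big[\prod_i(1+\sigma\varepsilon z_is^i)\Bigm|s\Big]=1+\sigma X+E_\sigma$$
relative to the uniform law. The remainder $E_\sigma$ collects the terms that involve at least two followers.

Condition on the leaders' actions. By Bonami's inequality, the corresponding terms of the product have $L^8$ norm at most $(e^{7Q}-1-7Q)^{1/2}\le7Qe^{4Q}$. Therefore $\|E_\sigma\|_8\le Ct^2$. Since $X$ is quadratic with $\|X\|_2=\zeta t$, we also have $\|X\|_8\le Ct$.

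The density of $d$ is $\ell=(\ell_++\ell_-)/2$, and $u=(\ell_+-\ell_-)/(2\ell)$. The arithmetic–geometric mean inequality gives
$$\ell\ge\mathbb E_0\Big[\prod_i(1-\varepsilon^2z_i^2)^{1/2}\Bigm|s\Big]\ge\mathbb E_0[e^{-Q}\mid s].$$
Hence $\|1/\ell\|_2\le C$. Moreover, $|\ell(u-X)|\le(1+|X|)(|E_+|+|E_-|)$. By Hölder's inequality,
$$\|u-X\|^2\le\mathbb E_0\frac{(\ell(u-X))^2}\ell\le Ct^4.\tag{19}$$

Let $Y=\varepsilon\zeta R_\perp$, so that $\|Y\|_4\le Ct$. For any $h$ that is an element of $\mathcal F$ plus a constant,
$$\frac{\zeta^2t^2}2\le\mathbb E_0[(X-h)Y]\le\big(\mathbb E_d(X-h)^2\big)^{1/2}\big(\mathbb E_0[Y^2/\ell]\big)^{1/2}\le Ct\,\big(\mathbb E_d(X-h)^2\big)^{1/2}.$$
The projection residual $e=\varepsilon\zeta(R-\hat f)$ of $X$ therefore satisfies $\|e\|\ge ct$.

None of these constants depends on $t$. Fixing $t$ small enough, (18) and (19) give
$$b^{\rm hub}=\frac{\langle u,e\rangle}{\varepsilon\zeta}\ge\frac{\|e\|\,(\|e\|-Ct^2)}{\varepsilon\zeta}\ge c\sqrt{N/k}.$$
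This proves (b). ∎
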